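# Step or drift? Sharp rates for detecting a zero derivative in varying-coefficient models with jumps

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62G08, 62G10, 62C20

**Keywords:** Parametric component detection; Step function; Minimax separation rate; Change points; Varying-coefficient partially linear model

## Abstract

A coefficient whose derivative vanishes almost everywhere need not be constant: it may be a step function. We determine when data can tell such a coefficient from one that drifts. The coefficient of interest is $g+J$, where $g$ is smooth and $J$ has at most $K$ jumps, with no condition on their spacing or minimal size. We assume a scalar index, a fixed number of bounded covariates with nondegenerate design, and errors with bounded fourth moments. All coefficients are bounded, and the remaining ones have bounded variation.

A fixed $C^1$ drift $g$ is detectable when $K$ is below a constant multiple of $(n\log n)^{1/3}\int|g'|^{2/3}$. Above another multiple it is undetectable, even with Gaussian errors. If the alternative is $g$ alone, the threshold has order $n^{2/5}$ instead. For Hölder drifts of any order $s>1$ and all $K\le(n\log n)^{1/3}$, we find the minimax separation rate in $\|g'\|_q$, $1\le q\le2$, including logarithmic factors. For $1\le K\le(n\log n)^{1/3}$, the slope of a linear drift has minimax rate $K^{3/2}\{n\log(e+K)\}^{-1/2}$.

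## 1. Introduction

Consider independent observations from the varying-coefficient model

$$Y_i=X_i^\top\beta(U_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with covariates $X_i\in\mathbb R^p$ and index $U_i\in[0,1)$. When some coordinates of $\beta$ are constant, (1) is a varying-coefficient partially linear model. Both the interpretation of a fit and the attainable accuracy depend on which coefficients really vary. Tests of constancy were developed in [7,8], and shrinkage selection of nonzero coefficients in [23].

Wang and Kulasekera [22] proposed to recognize a parametric component by its zero derivative. They proved selection consistency for coefficients with bounded second derivatives. Their data analysis then produced a case outside that theory. In the Boston housing data, the estimated derivative of one coefficient vanished at every observed index value, although a confidence band excluded all constants. They suggested that this coefficient is a step function, and found that a one-step model usually predicted better than a smooth one.

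This raises a basic question about structure detection. Once jumps are allowed, can the data establish whether the derivative is zero? Many small jumps can imitate a gradual change, and further jumps can conceal the imitation. We ask how many jumps this takes, and how small a drift can be found when there are fewer.

Regression with a smooth part and jumps has a long history; see [17,19,20,24]. That work mainly concerns locating the jumps and estimating the whole curve. Müller and Stadtmüller [18] test the opposite null hypothesis, that there are no jumps, and Grønneberg et al. [10] compare step and smooth models by information criteria. For piecewise constant signals, optimal detection of individual jumps is understood [21], and lower confidence bounds for their number are available [9,13]. Canonne et al. [3] determine, up to logarithms, the sample size needed to test whether a discrete distribution is a histogram against alternatives far from it in total variation. To our knowledge, the minimax limits for inference on the derivative in the presence of an unrestricted configuration of $K$ jumps have not been determined.

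Under conditions (C1)–(C4) below, we obtain these limits up to constant factors.

First, for a fixed drift $g$, the critical number of jumps is of order $(n\log n)^{1/3}\int|g'|^{2/3}$. The integral and the power $1/3$ are familiar from free-knot approximation [5]. The logarithm, however, is in the numerator: a drift can be detected at a resolution where its effect in each single window is much smaller than the noise. If jumps are allowed only under the null hypothesis, the critical order rises to $n^{2/5}$.

Second, over Hölder classes we find the minimax separation rate in $\|g'\|_q$, $1\le q\le 2$, for every $K\le(n\log n)^{1/3}$. It has up to three regimes.

Third, for estimating a slope, or a Hölder derivative when $K$ grows polynomially, $K$ unknown jumps reduce the effective sample size from $n$ to $n\log(e+K)/K^3$.

Our statistics build on the Fourier methods of Jin [14] and Cai and Jin [1]. The closest technical results are those of Carpentier and Verzelen [4] on sparsity testing and of Kotekal and Gao [15] on estimating a null mean, both for Gaussian sequences. Their lower bounds do not transfer to (1), because a jump and a ramp with the same increment have different shapes, and the data reveal shape. We therefore match moments of random *functions*, extending the approach of [2,16], and convert the match into a pair of compound Poisson priors. Jacod and Reiss [12] used jumps in a related way to imitate a Brownian component.

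Section 2 gives the procedures and the theorems. Section 3 illustrates the rates, and Section 4 concludes. Proofs are in the Appendix.

## 2. Methodology

We study the first coefficient. All intervals have the form $[a,b)$. Let $\mathcal S_K$ be the set of right-continuous step functions on $[0,1)$ with at most $K$ jumps, and let

$$\mathcal G=\{g\in C^1[0,1]:\ g(0)=0,\ \|g'\|_\infty\le1\}.$$

For $s>1$ and $k=\lceil s\rceil-1$, let $\mathcal H^s$ consist of the $k$ times differentiable $g\in\mathcal G$ with $|g^{(k)}(u)-g^{(k)}(v)|\le|u-v|^{s-k}$. We assume

$$\beta_1=g+J,\qquad g\in\mathcal G,\quad J\in\mathcal S_K.\tag{2}$$

The *drift* $g$ is identified, since $g'=\beta_1'$ away from the jumps. The null hypothesis of a zero derivative is $\beta_1\in\mathcal S_K$. For $K=0$ it says that $\beta_1$ is a parametric component.

### 2.1. A Fourier count of non-flat windows

The construction uses the constant $B$ of Section 2.2 and a small constant $\kappa>0$ depending only on $p$ and $B$.

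Draw four independent Poisson$(n/8)$ integers and take four disjoint subsamples of those sizes. Their total exceeds $n$ with exponentially small probability, in which case the output is arbitrary. We may thus treat the subsamples as independent Poisson processes.

Partition $[0,1)$ into dyadic *cells* $\Delta$ of length $\delta$, where $n^{-19/20}/2<\delta\le n^{-19/20}$. In each cell and each subsample $j$, regress $Y$ on $X$ by least squares, and let $\xi^{(j)}_\Delta$ be the first fitted coefficient. Set $\xi_\Delta^{(j)}=0$ if the cell has more than $Bn\delta$ observations, or if its matrix $\sum X_iX_i^\top$ has an eigenvalue below $n\delta/(16B^2)$.

A *window* is a dyadic interval $Q$ of length $\ell\ge n^{-5/12}$. Put

$$Z_Q=\kappa\delta\sqrt{n/\ell}\sum_{\Delta\subset Q}\pm\xi^{(1)}_\Delta,\qquad \hat v_Q=\min\Big\{1,\ \frac{\kappa^2n\delta^2}{2\ell}\sum_{\Delta\subset Q}(\xi^{(3)}_\Delta-\xi^{(4)}_\Delta)^2\Big\}.$$

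The sign is positive on the right half of $Q$ and negative on the left half. Define $Z_Q'$ like $Z_Q$, using the second subsample.

Call $Q$ *clean* if $J$ is constant on it. On a clean window, $Z_Q$ and $Z'_Q$ estimate $\mu_Q(g')$, where

$$\mu_Q(\gamma)=\kappa\sqrt{n/\ell}\int_Q\gamma(u)\,\mathrm{dist}(u,\partial Q)\,du .$$

For $T>0$ and $x\in\mathbb R$, define

$$\psi_Q(T,x)=\frac1T\int_0^Te^{t^2\hat v_Q}\sin\{t(Z_Q-x)\}\sin\{t(Z'_Q-x)\}\,dt.\tag{3}$$

On a clean window the mean of $\psi_Q(T,0)$ behaves like $\min\{1,T^2\mu_Q(g')^2\}$. On any other window it stays bounded, whatever the jumps. Sums of (3) therefore count windows on which $\beta_1$ is not flat, down to signals $1/T$ times the noise level.

Let $I$ be a dyadic interval whose $m$ equal parts are windows, where $m\ge2$ is a power of two. Summing over these parts, set

$$S(I,m;\gamma)=\sum_Q\psi_Q\{T_m,\mu_Q(\gamma)\},\qquad T_m^2=\tfrac1{10}\log m .$$

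Finally, define

$$\hat K=\frac12\max\sum_i\Big\{S(I_i,m_i;0)-2m_i^{3/5}\sqrt{\log n}\Big\}-\frac12,\tag{4}$$

where the maximum is over all families of such pairs $(I_i,m_i)$ with disjoint $I_i$. The statistic $\hat K$ uses neither $K$ nor the smoothness of $g$.

### 2.2. Technical assumptions and theoretical properties

Fix $p$ and a constant $B\ge3$ large enough for the following conditions to be satisfiable.

**C1.** The density of $U$ lies between $1/B$ and $B$.

**C2.** $\|X\|\le B$, and all eigenvalues of $E(XX^\top\mid U=u)$ are at least $1/B$.

**C3.** $E(\varepsilon\mid U,X)=0$ and $E(\varepsilon^4\mid U,X)\le B$.

**C4.** $\|\beta_j\|_\infty\le B$ for all $j$, and $\beta_2,\dots,\beta_p$ have total variation at most $B$.

The *risk* of a test between two sets of functions $\beta_1$ is the sum of its two maximal error probabilities over all laws satisfying (C1)–(C4). Fix $\alpha\in(0,1/2)$. The positive constants $c,C$ depend only on $p,B,\alpha$, and on $s,q,\eta$ where these occur. The integer $K$ may depend on $n$.

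**Remark 1.** The design and the conditional error variance need not be smooth, and the other coefficients may jump. All lower bounds hold already in any *Gaussian submodel*: fix any design satisfying (C1)–(C2), let $\beta_2,\dots,\beta_p$ be known, and let $\varepsilon$ be standard normal and independent of $(U,X)$. Ordinary nonparametric regression, with $p=1$ and $X=1$, is included.

We first determine how many jumps are needed to hide a given drift.

**Theorem 1 (Critical number of jumps).** *Suppose (C1)–(C4) hold.*

1. *$P(\hat K\le K)\to1$ uniformly over $\beta_1\in\mathcal S_K$ and $K\le n^{5/12}$.*

*Now fix $g\in\mathcal G$ with $\Phi=\int_0^1|g'|^{2/3}>0$. The following hold with $c,C$ independent of $g$.*

2. *Consider testing $\mathcal S_K$ against $g+\mathcal S_K$. If $K\le c\,\Phi\,(n\log n)^{1/3}$, the test that rejects when $\hat K>K$ has risk tending to $0$. If $K\ge C\,\Phi\,(n\log n)^{1/3}$, the infimum of the risk over all tests tends to $1$.*

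3. *Consider testing $\mathcal S_K$ against $\{g\}$, for $n$ large depending on $g$. If $K\le c\,\Phi^{6/5}n^{2/5}$, a test that uses $g$ has risk at most $\alpha$. If $K\ge C\,\Phi^{6/5}n^{2/5}$, every test has risk at least $1-\alpha$.*

For the uniform problem, put $K_0=n^{1/(4s+1)}$, $L_0=\log(e+K/K_0)$, and

$$h=\Big(\frac{K_0+K/L_0}{n}\Big)^{1/(2s)},\qquad w=\Big(\frac{K^3}{n\log(e+K)}\Big)^{1/(2s+1)}.\tag{5}$$

**Theorem 2 (Minimax separation rate).** *Suppose (C1)–(C4) hold, $s>1$, $1\le q\le2$ and $0\le K\le(n\log n)^{1/3}$. Let $\rho=h^{s-1}+w^{s-1+1/q}$, so that*

$$\rho\asymp n^{-\frac{2(s-1)}{4s+1}}+\Big\{\frac{K}{n\log(e+K/K_0)}\Big\}^{\frac{s-1}{2s}}+\Big\{\frac{K^3}{n\log(e+K)}\Big\}^{\frac{s-1+1/q}{2s+1}}.\tag{6}$$

*Consider testing $\mathcal S_K$ against*

$$\{g+J:\ g\in\mathcal H^s,\ \|g'\|_q\ge r,\ J\in\mathcal S_K\}.$$

*For all large $n$, the test of Section 2.3 has risk at most $\alpha$ if $r\ge C\rho$, and every test has risk at least $1-\alpha$ if $r\le c\rho$.*

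**Remark 2.** The first term of (6) is the classical nonparametric testing rate [11], expressed for a derivative. The second comes from weak oscillations over the whole interval, which sparse jumps can imitate. Its logarithm is that of sparsity testing [4]. The third comes from a single smooth rise on which all the jumps are spent. In the stated range, $\rho\to0$ if and only if $K^3=o(n\log n)$.

We say that $r_n$ is the *minimax rate* for an estimation problem if the following two statements hold for large $n$. Some estimator has error at most $Cr_n$ with probability at least $1-\alpha$ under every law in the model. Every estimator has error at least $cr_n$ with probability at least $(1-\alpha)/2$ under some law in the model.

**Theorem 3 (Estimation of the drift).** *Suppose (2) and (C1)–(C4) hold, and $1\le K\le(n\log n)^{1/3}$.*

1. *If $g(u)=\theta u$ with $|\theta|\le1$, the minimax rate for $\theta$ is*
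$$\frac{K^{3/2}}{\sqrt{n\log(e+K)}}.$$

2. *If $g\in\mathcal H^s$ with $s>1$, and $K\ge n^\eta$ for a fixed $\eta>0$, the minimax rate for $g'$ in the supremum norm is*
$$w^{s-1}\asymp\Big(\frac{K^3}{n\log n}\Big)^{(s-1)/(2s+1)}.$$

For comparison, with $K$ equally spaced jumps at known locations, the least squares slope in ordinary regression has standard error of order $K/\sqrt n$.

### 2.3. Implementation and tuning parameter selection

The maximum in (4) is computed recursively on the dyadic tree. The value of an interval is the largest of zero, its own best term, and the sum of the values of its two halves.

Below, $C_1$ and $A$ are sufficiently large constants.

*The test in Theorem 2.* Partition $[0,1)$ into windows of length $\ell\in(h/2,h]$, and let $S_0=\sum_Q\psi_Q(T,0)$ with $T^2=L_0/20$. Reject when

$$\hat K>K\qquad\text{or}\qquad S_0>C_1(K+K_0).\tag{7}$$

*The slope estimator.* Let $m\in[AK,2AK)$ be a power of two. Let $\hat\theta$ minimize $S([0,1),m;\vartheta)$ over constants $|\vartheta|\le1$.

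*The derivative estimator.* Partition $[0,1)$ into dyadic intervals $I$ of length $r\in((w\wedge1)/2,\,w\wedge1]$. On each $I$, take a minimal $r^{s-1}$-net, in the supremum norm, of the polynomials of degree at most $\lceil s\rceil-2$ bounded by $2$. With the same $m$, estimate $g'$ on $I$ by a member $P$ of the net that minimizes $S(I,m;P)$.

**Remark 3.** A uniformly valid test needs a bound on $K$, because every continuous function is a uniform limit of step functions. This is an instance of one-sided inference [6]. For a fixed coefficient no bound is needed. By Theorem 1, the rule $\hat K>\lfloor n^{1/4}\rfloor$ consistently decides whether $g'\not\equiv0$, for every fixed $\beta_1$ of the form (2).

## 3. Illustrations

### 3.1. Drifts with a Lipschitz derivative

Take $s=2$, which corresponds to the smoothness assumed in [22]. Theorem 2 gives the following rates. The boundaries between regimes are stated up to logarithmic factors.

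| Norm | Number of jumps | Separation rate |
|---|---|---|
| $L_2$ | $K\lesssim n^{7/81}$ | $n^{-2/9}$ |
| $L_2$ | $n^{7/81}\lesssim K\lesssim n^{1/3}$ | $\{K^3/(n\log n)\}^{3/10}$ |
| $L_1$ | $K\lesssim n^{1/9}$ | $n^{-2/9}$ |
| $L_1$ | $n^{1/9}\lesssim K\lesssim n^{3/19}$ | $\{K/(nL_0)\}^{1/4}$ |
| $L_1$ | $n^{3/19}\lesssim K\lesssim n^{1/3}$ | $\{K^3/(n\log n)\}^{2/5}$ |

In particular, each of the three terms of (6) is needed.

### 3.2. The Boston housing question

The step-function suggestion of [22] can be read in two ways. Choosing between a step model and a given smooth coefficient is the problem in part 3 of Theorem 1. Asserting that there is no drift in addition to the steps is the harder problem in part 2. When $K$ lies well between $(n\log n)^{1/3}$ and $n^{2/5}$, the first can be solved and the second cannot.

For a bounded number of steps, as in the fitted Boston model, Theorem 2 is reassuring: a zero derivative can be tested at the same rate as if there were no jumps. These are asymptotic statements, and we have not reanalysed the data.

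## 4. Conclusion

Under (C1)–(C4), a vanishing derivative remains a testable structural property in the presence of up to order $(n\log n)^{1/3}$ arbitrarily placed jumps, and no more. Within that range we have found the minimax detection rate in $L_q$ for $1\le q\le2$, together with rates for estimating the drift.

We have not determined sharp constants or the separation rate for $q>2$. The statistic $S_0$ and the derivative estimator require knowledge of $s$. The numerical constants in Section 2.1 were chosen for the proofs and have not been calibrated for moderate samples.

## Appendix

All statements are for large $n$. We use repeatedly that, for continuous $\gamma$ and a window $Q$ of length $\ell$,

$$\tfrac\kappa4\sqrt{n\ell^3}\,\inf_Q|\gamma|\le|\mu_Q(\gamma)|\le\tfrac\kappa4\sqrt{n\ell^3}\,\sup_Q|\gamma|.\tag{8}$$

Write $\bar E$ for expectation given subsamples 3 and 4. Under this conditioning, the statistics $\psi_Q$ of disjoint windows are independent, and $|\psi_Q(T,x)|\le e^{T^2}$.

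**Lemma 1.** *Assume (2), (C1)–(C4) and $K\le n^{5/12}$.*

*(i) $v_Q=\operatorname{Var}Z_Q\le1$ for every window, and $\{EZ_Q-\mu_Q(g')\}^2\le|Q|$ for every clean window.*

*(ii) There is an event $\mathcal E$, determined by subsamples 3 and 4 and with probability tending to one uniformly, on which the following holds. Take any disjoint windows $Q$, reals $x_Q$ and frequencies $0<T_Q\le\{(\log n)/20\}^{1/2}$, and put $z_Q=T_Q\{\mu_Q(g')-x_Q\}$. Then, with an absolute constant $c_1\in(0,1]$,*

$$c_1\sum_Q\min(1,z_Q^2)-K-1\le\sum_Q\bar E\psi_Q(T_Q,x_Q)\le3\sum_Qz_Q^2+2K+1.\tag{9}$$

**Proof.** Let $\omega_\Delta$ be the sum of the oscillations of $\beta_1,\dots,\beta_p$ on $\Delta$, and let $\bar\beta_\Delta$ be the average of $\beta_1$ on $\Delta$. Then $\omega_\Delta\le C$ and $\sum_\Delta\omega_\Delta\le C(K+1)$. The sum over the cells of a clean window is at most $C$.

The expected Gram matrix of a cell is at least $n\delta/(8B^2)$ times the identity, and its expected count is at most $Bn\delta/8$. By Bernstein's inequality for Poisson sums, the fit is discarded with probability at most $Ce^{-cn\delta}$. Otherwise $\xi_\Delta=\sum a_iY_i$, with design-dependent weights satisfying

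$$\sum a_iX_i=(1,0,\dots,0)^\top,\qquad |a_i|\le C/(n\delta),\qquad \sum|a_i|\le C.$$

It follows from (C3) and (C4) that

$$|E\xi_\Delta-\bar\beta_\Delta|\le C\omega_\Delta+Ce^{-cn\delta},\qquad E(\xi_\Delta-\bar\beta_\Delta)^4\le C\{\omega_\Delta^4+(n\delta)^{-2}\}.$$

Let $\zeta_\Delta$ be the independent centred summands of $Z_Q$, and let $\ell=|Q|$. Since $(K+1)/\ell\le2n^{5/6}$,

$$v_Q\le C\kappa^2\Big\{1+\frac{n\delta^2(K+1)}\ell\Big\}\le C\kappa^2,$$

$$\sum_\Delta E\zeta_\Delta^4\le C\frac\delta\ell\Big\{1+\frac{n^2\delta^3(K+1)}{\ell}\Big\}\le C\frac\delta\ell\le C\ell n^{-7/60}.$$

Choose $\kappa$ so that $v_Q\le1$. By integration by parts, the integral of $g$ over the right half of $Q$ minus that over the left half equals $\int_Qg'(u)\,\mathrm{dist}(u,\partial Q)\,du$. Hence, for clean $Q$,

$$\{EZ_Q-\mu_Q(g')\}^2\le Cn\delta^2/\ell\le C\ell n^{-1/15}.\tag{10}$$

This proves (i).

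Before truncation, $\hat v_Q$ has mean $v_Q$ and variance at most $C\ell n^{-7/60}$. The lengths of all windows sum to $O(\log n)$. So by Chebyshev's inequality, the event

$$\mathcal E=\{|\hat v_Q-v_Q|\le1/\log n\ \text{ for all windows }Q\}$$

has probability tending to one.

Replace the $\zeta_\Delta$ one at a time by Gaussian variables with the same variances. This gives

$$|Ee^{it(Z_Q-EZ_Q)}-e^{-t^2v_Q/2}|\le C|t|^3\sum E|\zeta_\Delta|^3\le C|t|^3\Big(v_Q\sum E\zeta_\Delta^4\Big)^{1/2}.$$

Consequently, for $t^2\le(\log n)/20$,

$$e^{t^2v_Q/2}E\sin\{t(Z_Q-x)\}=\sin\{t(EZ_Q-x)\}+R_t,\qquad R_t^2\le C\ell n^{-1/15}\log^3n=o(\ell).$$

For clean $Q$, (10) allows us to replace $EZ_Q$ by $\mu_Q(g')$ with the same bound on the remainder. As $Z_Q$ and $Z'_Q$ are independent copies,

$$\bar E\psi_Q(T,x)=\frac1T\int_0^Te^{t^2(\hat v_Q-v_Q)}\big[\sin\{t(EZ_Q-x)\}+R_t\big]^2dt .$$

On $\mathcal E$ the exponential lies between $e^{-1/20}$ and $e^{1/20}$, so this mean always lies in $[0,2]$. For clean $Q$ it lies between $c_1\min(1,z_Q^2)-\ell$ and $3z_Q^2+\ell$, because $\int_0^1\sin^2(tz)\,dt\ge c\min(1,z^2)$. At most $K$ of the disjoint windows are not clean, and the lengths sum to at most one. This proves (9). □

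**Lemma 2.** *Under the assumptions of Lemma 1, and for fixed $\eta>0$, the following hold with probability tending to one uniformly.*

*(i) If $g=0$, then $\hat K\le K$.*

*(ii) If $I_i$ are disjoint dyadic intervals with $|g'|\ge a_i>0$ on $I_i$ and $x_i=na_i^2|I_i|^3\ge n^\eta$, then*

$$\hat K\ge c\sum_i(x_i\log x_i)^{1/3}-K-1 .$$

**Proof.** The summands of $S(I,m;0)$ are bounded by $m^{1/10}$. By Hoeffding's inequality,

$$|S(I,m;0)-\bar ES(I,m;0)|\le2m^{3/5}\sqrt{\log n}$$

except with probability $2n^{-2}$. There are at most $n$ pairs $(I,m)$. Work on $\mathcal E$ and on the event that all these inequalities hold. Since $m\le n^{5/12}$, (9) applies to the frequencies $T_m$. Its upper bound gives (i).

For (ii), let $m_i$ be the power of two with $m_i\le(x_i\log x_i)^{1/3}<2m_i$. Since $a_i\le1$, we have $|I_i|/m_i\ge(n\log n)^{-1/3}$, so the parts of $I_i$ are windows. By (8), each satisfies

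$$T_{m_i}^2\mu_Q(g')^2\ge c\,x_i(\log m_i)/m_i^3\ge c.$$

Thus (9) yields

$$2\hat K+1\ge\sum_i\big(cm_i-4m_i^{3/5}\sqrt{\log n}\big)-K-1.$$

As $m_i\ge n^{\eta/3}$, the subtracted term in each summand is $o(m_i)$. □

For the lower bounds we work in a Gaussian submodel and subtract the known coefficients. Each construction uses disjoint intervals $Q$, not necessarily dyadic, of length at least $n^{-1/2}$. With probability $1-o(1)$, each contains at most $2Bn|Q|$ of the $U_i$. We condition on such a design. The priors will not depend on it.

Identify a function $f$ with the vector $(X_{i1}f(U_i))_{i\le n}$, and write $\|f\|_n$ for its Euclidean norm. If $f$ is supported in $Q$, then

$$\|f\|_n\le b_Q\|f\|_\infty,\qquad b_Q=(2B^3n|Q|)^{1/2}.$$

Let $N$ be the standard Gaussian law, so that a prior $\pi$ gives the data the law $\pi*N$. For signed measures, $\|\cdot\|$ is the total variation norm. We use the usual reduction: if two priors put total mass at most $\epsilon$ outside their hypotheses, and their data laws differ by at most $\epsilon'$ in norm, then every test has risk at least $1-\epsilon-\epsilon'$.

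For a signed measure $\Lambda$ of bounded support, put $M_k(\Lambda)=\int f^{\otimes k}\,\Lambda(df)$. The Hermite expansion gives

$$\chi(\Lambda)^2:=\int\Big(\frac{d(\Lambda*N)}{dN}\Big)^2dN=\iint e^{\langle f,\tilde f\rangle}\Lambda(df)\Lambda(d\tilde f)=\sum_{k\ge0}\frac{\|M_k(\Lambda)\|^2}{k!}.\tag{11}$$

Here tensors carry the Euclidean norm. The $k$th term is the squared norm of the Hermite component of degree $k$, and the component of degree one is $y\mapsto\langle M_1(\Lambda),y\rangle$. Since $k!\ge(k/e)^k$, we also have

$$\sum_{k>L}\frac{(L/16)^k}{k!}\le4^{-L}.\tag{12}$$

**Lemma 3.** *Let $Q=[a,b)$. Let $\phi$ be $C^1$ on $Q$ and zero elsewhere, with $\phi(a)=0$ and $V=\int_Q|\phi'|<\infty$. For every integer $L\ge1$ and every $R>0$, there is a signed measure $D$ on the single steps $x1_{[t,b)}$, with $t\in Q$ and $|x|\le R/b_Q$, such that*

$$\|D\|\le Lb_QV/R,\qquad M_1(D)=\phi,\qquad M_k(D)=0\quad(0\le k\le L,\ k\ne1).$$

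**Proof.** Bernstein's polynomial inequality states that $|P'(0)|\le L\sup_{[-1,1]}|P|$ when $\deg P\le L$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$ with $\|\nu\|\le L$ and $\int x^k\,d\nu=1\{k=1\}$ for $0\le k\le L$.

Put $d=R/b_Q$. Let $D$ be the image of $d^{-1}\phi'(t)\,dt\,\nu(dx)$ under $(t,x)\mapsto d\cdot x1_{[t,b)}$. The claims follow from $\phi=\int_Q\phi'(t)1_{[t,b)}\,dt$. □

The next lemma is the main step of the lower bounds.

**Lemma 4 (Masking).** *Let $g\in\mathcal G$, and let $g'$ vanish outside $m\ge2$ disjoint intervals $Q$ of length at least $n^{-1/2}$. Put $V_Q=\int_Q|g'|$, and suppose that*

$$n|Q|V_Q^2\log m\le1/(160B^3)\qquad\text{for every }Q.$$

*If $K\ge2m$, every test of $\mathcal S_K$ against $g+\mathcal S_K$ has risk at least $1-C/m-o(1)$.*

**Proof.** Let $L=\lceil2\log_2m\rceil\le5\log m$. For $Q=[a,b)$, apply Lemma 3 to $\phi_Q=\{g-g(a)\}1_Q$ with $R=\sqrt L/4$. Then $\|D\|\le1$.

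Since $D$ has total mass zero, its positive and negative parts $D_\pm$ have a common mass $\lambda\le1/2$. Let

$$\pi_\pm=e^{-\lambda}\exp(D_\pm),$$

where $\exp$ is the convolution exponential. Each $\pi_\pm$ is a probability measure: it is the law of a sum of a Poisson$(\lambda)$ number of independent single steps. Moreover, $\pi_+=\pi_-*\exp(D)$.

We compare $\exp(D)$ with the point mass $\delta_{\phi_Q}$. For $0\le r\le1$ put $F_r=\exp(rD)*\delta_{(1-r)\phi_Q}*N$. This path is differentiable in total variation norm, with

$$\frac{dF_r}{dr}=\exp(rD)*\delta_{(1-r)\phi_Q}*\big\{D*N-\langle\phi_Q,y\rangle N(dy)\big\}.$$

By Lemma 3, the density with respect to $N$ of the measure in braces has no Hermite component of degree at most $L$. For $k>L$ we have $\|M_k(D)\|\le R^k$. By (11), (12) and the Cauchy–Schwarz inequality, the measure in braces has norm at most $2^{-L}\le m^{-2}$. Also $\|\exp(rD)\|\le e$. Integrating over $r$ and convolving with $\pi_-$ gives

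$$\|\pi_+*N-\pi_-*\delta_{\phi_Q}*N\|\le e/m^2.\tag{13}$$

Draw $f_Q^\pm$ from $\pi_\pm$, independently over $Q$, and define two priors by

$$\beta_1=g-\sum_Q\phi_Q+\sum_Qf_Q^+\qquad\text{and}\qquad\beta_1=g+\sum_Qf_Q^- .$$

Summing (13) over $Q$ shows that their data laws differ by at most $e/m$.

The function $g-\sum\phi_Q$ is a step function that jumps only at right endpoints of the intervals. So the first prior consists of step functions, and the second has drift $g$. Under either prior, jumps occur at the $m$ right endpoints and at a Poisson number of further points with mean at most $m/2$. There are at most $2m$ jumps, except with probability $2/m$.

Finally, each step has height at most $\sqrt L\,n^{-1/4}$, and $m\le\sqrt n$. With probability $1-o(1)$ no interval receives more than $n^{1/5}$ steps, and then $\|\beta_1\|_\infty\le2\le B$. □

**Proof of Theorem 1.** Part 1 is Lemma 2(i).

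*Upper bounds.* By continuity of $g'$, there are finitely many disjoint dyadic intervals $I_i$, not depending on $n$, such that

$$a_i=\inf_{I_i}|g'|>0,\qquad \Phi/2\le\sum_i|I_i|a_i^{2/3}\le\Phi.$$

Eventually all $x_i\ge n^{1/2}$ in Lemma 2. Under the alternative of part 2 we therefore have $\hat K\ge c\Phi(n\log n)^{1/3}-K-1$ with probability tending to one. Together with part 1, this proves the first half of part 2.

For part 3, by monotonicity we may take $K=\lfloor a\Phi^{6/5}n^{2/5}\rfloor$, where $a$ is a small constant. Divide $I_i$ into $m_i$ equal parts, where $m_i$ is the power of two in $[y_i,2y_i)$ and $y_i=4K|I_i|a_i^{2/3}/\Phi$. There are between $2K$ and $8K$ parts in all. Each has length at least $\Phi/(8K)$, and so is a window. By (8), each has $\mu_Q(g')^2\ge b^2:=cn\Phi^3/K^3$. Put

$$W=\sum_Q\{Z_Q-\mu_Q(g')\}\{Z'_Q-\mu_Q(g')\}.$$

By Lemma 1(i), $\operatorname{Var}W\le8K+2EW$, and $EW\le1$ when $\beta_1=g$. Under the null hypothesis at least $K$ windows are clean, so $EW\ge Kb^2/2-1$. Reject when $W\le Kb^2/4$. Since $Kb^2\ge ca^{-5/2}\sqrt K$, Chebyshev's inequality gives risk at most $\alpha$ for small $a$.

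*Lower bounds.* Partition $[0,1)$ into $m$ intervals on each of which $|g'|^{2/3}+\Phi$ has integral $2\Phi/m$. Their lengths lie between $\Phi/m$ and $2/m$. For large $m$, uniform continuity gives $\sup_Q|g'|^{2/3}\le\inf_Q|g'|^{2/3}+\Phi$. Hence

$$|Q|V_Q^2\le\big(|Q|\sup_Q|g'|^{2/3}\big)^3\le(2\Phi/m)^3.\tag{14}$$

Lemma 4 with $m=\lceil C\Phi(n\log n)^{1/3}\rceil$ completes part 2.

For part 3, take $m=\lceil A\Phi^{6/5}n^{2/5}\rceil$ with $A$ large. Independently for each $Q=[a,b)$, draw $t$ with density $|g'|/V_Q$ on $Q$, and set

$$f=g(a)+V_Q\operatorname{sign}\{g'(t)\}1_{[t,b)}\quad\text{on }Q.$$

If $V_Q=0$, set $f=g$ there. Then $f\in\mathcal S_{2m}$, $\|f\|_\infty\le2$ and $Ef=g$. By (14),

$$\|(f-g)1_Q\|_n^2\le y:=Cn\Phi^3/m^3\to0.$$

Let $\tilde f$ be an independent copy of $f$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the chi-square divergence of the mixture from the law under $g$ is

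$$\prod_QE\exp\langle(f-g)1_Q,(\tilde f-g)1_Q\rangle-1\le e^{my^2}-1\le e^{CA^{-5}}-1 .$$

This is arbitrarily small for large $A$. □

For the remaining proofs we record two facts. Let $I$ be an interval of length $r$.

First, if $g\in\mathcal H^s$, then on $I$ the derivative $g'$ is within $r^{s-1}$ of a Taylor polynomial of degree at most $\lceil s\rceil-2$.

Second, let $\gamma$ be within $r^{s-1}$ of some polynomial $P$ of that degree on $I$. Then

$$a:=\sup_I|\gamma|\ge5r^{s-1}\ \Longrightarrow\ |\gamma|\ge a/5\text{ on a dyadic subinterval of length at least }cr.\tag{15}$$

Indeed, $\sup_I|P|\ge4a/5$. By Markov's inequality for polynomials, $|P|\ge2a/5$ on a subinterval of length at least $cr$.

**Proof of Theorem 2.** Put $\tau=1/(2s+1)$. In the stated range of $K$,

$$w\le2,\qquad h\ge K_0^{-2}\ge n^{-2/5},\qquad w\ge K(n\log n)^{-1/3}.\tag{16}$$

There are $\eta,\eta'>0$, depending only on $s$, such that $a_0=n^{-(s-1)(\tau-\eta')}$ satisfies

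$$a_0+h^{s-1}=o(w^s)\qquad\text{if }K>n^{\tau-\eta},\tag{17}$$

$$(K+K_0)h\le4n^{-\eta}\quad\text{and}\quad nh^3a_0^2\log n\to0\qquad\text{if }K\le n^{\tau-\eta}.\tag{18}$$

To verify (17), note that at $K=n^\tau$, up to logarithms, $h^{s-1}=n^{-(s-1)\tau}$ and $w^s=n^{-2s\tau(s-1)\tau}$. The latter is larger by a power of $n$, since $2s\tau<1$. It also grows as a higher power of $K$. So (17) holds for all small $\eta,\eta'$.

For (18), take $\eta$ small enough that $K_0\le n^{\tau-\eta}$. Then $h\le2n^{-\tau-\eta/(2s)}$ and $nh^3a_0^2\le8n^{2(s-1)\eta'-3\eta/(2s)}$. It remains to take $\eta'$ small.

*Upper bound.* The conditional variance of $S_0$ is at most $e^{2T^2}/\ell\le C(K+K_0)^2$. Under the null hypothesis $\bar ES_0\le2K+1$ on $\mathcal E$. By Chebyshev's inequality and Lemma 2(i), the test (7) has size at most $\alpha/2$ for large $C_1$.

Now let $\|g'\|_q\ge2A\rho$ with $A$ large. At least one of

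$$\gamma_{\rm low}=\min(|g'|,a_0),\qquad\gamma_{\rm high}=|g'|1\{|g'|>a_0\}$$

has $L_q$ norm at least $A\rho$.

*Case 1: $\|\gamma_{\rm low}\|_q\ge A\rho$.* Then $a_0\ge A\rho\ge cw^s$. By (17) we must have $K\le n^{\tau-\eta}$, so (18) applies. Since $q\le2$, also $\|\gamma_{\rm low}\|_2\ge Ah^{s-1}$.

Group the windows into blocks $I$ of $2^{\lceil s\rceil}$ consecutive windows. If a polynomial $P$ of degree at most $\lceil s\rceil-2$ has $\mu_Q(P)=0$ for every window of a block, it has a zero inside each window and so vanishes. Equivalence of norms, scaling and Taylor approximation therefore give

$$\max_{Q\subset I}|\mu_Q(g')|\ge c\sqrt{n\ell^3}\,\big(\sup_I|g'|-C\ell^{s-1}\big)_+ .$$

By (18), $T^2n\ell^3a_0^2\le1$. Hence

$$\begin{aligned}\sum_Q\min\{1,T^2\mu_Q(g')^2\}&\ge cT^2n\ell^3\sum_I\big(\sup_I\gamma_{\rm low}-C\ell^{s-1}\big)_+^2\\&\ge cT^2n\ell^2\big(\|\gamma_{\rm low}\|_2^2-C\ell^{2s-2}\big)\\&\ge c(A^2-C)T^2nh^{2s}\ \ge\ c(A^2-C)(K+K_0).\end{aligned}$$

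By (9) and the variance bound, $S_0$ exceeds its threshold with probability at least $1-\alpha/2$ when $A$ is large.

*Case 2: $\|\gamma_{\rm high}\|_q\ge A\rho$.* Call a dyadic interval $I$ *steep* if $\sup_I|g'|\ge5|I|^{s-1}$. The interval $[0,1)$ is not steep. The set $\{|g'|>a_0\}$ is covered by the maximal steep intervals $I_i$ that meet it. These are disjoint, and their lengths satisfy $r_i\ge cn^{-\tau+\eta'}$.

The parent of $I_i$ is not steep, so $|g'|\le Cr_i^{s-1}$ on $I_i$. With $b=1+q(s-1)$, it follows that

$$\sum_ir_i^{\,b}\ge c\|\gamma_{\rm high}\|_q^q\ge cA^qw^b.$$

By (15), each $I_i$ contains a dyadic interval of length at least $cr_i$ on which $|g'|\ge r_i^{s-1}$. Apply Lemma 2(ii) to these intervals, for which $x_i\ge cnr_i^{2s+1}\ge n^{\eta'}$. As $\theta_0=(2s+1)/(3b)\le1$, subadditivity of $x\mapsto x^{\theta_0}$ gives

$$\hat K+K+1\ge c(n\log n)^{1/3}\sum_ir_i^{(2s+1)/3}\ge cA^{q\theta_0}(nw^{2s+1}\log n)^{1/3}\ge cA^{q\theta_0}K .$$

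The second expression is also at least $cn^{\eta'/3}$, which covers $K=0$. So for large $A$, $\hat K>K$ with probability tending to one.

*Lower bound of order $w^{s-1+1/q}$.* Let $G$ be a fixed smooth function with $G(0)=0$ whose derivative is a nonzero bump supported in $(0,1)$. Put $\bar w=w\wedge1$ and

$$g(u)=a\bar w^sG(u/\bar w),\tag{19}$$

where $a$ is a small constant. Then $g\in\mathcal H^s$ and $\|g'\|_q\ge caw^{s-1+1/q}$.

Divide $[0,\bar w)$ into $m=\lfloor K/2\rfloor$ equal intervals. By (16), they have length at least $n^{-1/2}$. Moreover,

$$n|Q|V_Q^2\log m\le Ca^2nw^{2s+1}m^{-3}\log m\le Ca^2 .$$

Lemma 4 gives the required bound once $K$ exceeds a constant depending on $\alpha$. For smaller $K$ this term is not needed, because then $w^{s-1+1/q}\le Cn^{-(s-1/2)\tau}\le h^{s-1}$.

*Lower bound of order $h^{s-1}$.* By (17) we may assume $K\le n^{\tau-\eta}$. Divide $[0,1)$ into $M=\lceil1/h\rceil$ equal intervals. For an interval $Q$ with left endpoint $u_Q$, put

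$$\phi(u)=aM^{-s}G'\{M(u-u_Q)\},\qquad\sigma=\tfrac12(\delta_\phi+\delta_{-\phi}).$$

For small $a$, every sum of these bumps with coefficients in $\{-1,0,1\}$ belongs to $\mathcal H^s$. If at least half of the coefficients are nonzero, its derivative has $L_q$ norm at least $cah^{s-1}$. With $y=b_Q\int_Q|\phi'|$, we have

$$\|\phi\|_n^2\le y^2\le Ca^2h(K_0+K/L_0)\le Cn^{-\eta}.$$

Here and below, $C$ does not depend on $a$.

If $K\le K_0$, use $\delta_0$ and $\sigma$ as the priors on each interval. By (11),

$$M\chi(\sigma-\delta_0)^2\le My^4\le Ca^4hK_0^2\le Ca^4.$$

The product laws are therefore close for small $a$.

Suppose $K>K_0$. Fix an even integer $k_0>1/\eta$, and let $L=k_0+\lceil2L_0\rceil$. Apply Lemma 3 to $\phi$ with $R=\sqrt L/(4k_0)$. Since $K_0L_0\le CK$, the norm $\lambda=\|D\|$ satisfies

$$\lambda^2\le CLy^2\le Ca^2hK=o(1).$$

Define

$$\Lambda=\sum_{j=2,4,\dots,k_0}\frac{D^{*j}}{j!}.$$

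This measure has total mass zero and norm at most $\lambda^2$. It is carried by step functions supported in $Q$, with at most $k_0+1$ jumps, with $\|f\|_n\le\sqrt L/4$ and with $\|f\|_\infty=o(1)$.

The Laplace transform of $D$ at $z$ is $\langle\phi,z\rangle+O(|z|^{L+1})$. That of $D^{*j}$ is therefore $\langle\phi,z\rangle^j+O(|z|^{L+1})$. So for $k\le L$, the moment $M_k(\Lambda)$ equals $\phi^{\otimes k}$ when $k\in\{2,4,\dots,k_0\}$ and vanishes otherwise.

Put $\Lambda_0=\sigma-\delta_0-\Lambda$. Its moments vanish up to order $k_0$, and (11)–(12) give

$$\chi(\Lambda_0)^2\le2\sum_{k>k_0}\frac{y^{2k}}{k!}+2\lambda^44^{-L}\le y^{2k_0}+2\lambda^44^{-L}.$$

We have $My^{2k_0}\to0$ by the choice of $k_0$. Furthermore,

$$M\lambda^4\le Ca^4hK^2\le Ca^4(K/K_0)^{5/2},\qquad4^{-L}\le(K/K_0)^{-2\log4}\le(K/K_0)^{-5/2}.$$

Hence $M\chi(\Lambda_0)^2\le Ca^4+o(1)$, uniformly over the intervals.

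The positive and negative parts $\Lambda_\pm$ have a common mass $z_0\le\lambda^2$. Independently on each interval, use the priors

$$\pi_0=\frac{\delta_0+\Lambda_+}{1+z_0},\qquad\pi_1=\frac{\sigma+\Lambda_-}{1+z_0}.$$

Their difference is $\Lambda_0/(1+z_0)$, and $\pi_0*N\ge N/(1+z_0)$. So the chi-square divergence on one interval is at most $\chi(\Lambda_0)^2$. For the product laws it is at most $\exp\{Ca^4+o(1)\}-1$.

Under either prior, the expected number of intervals that receive a draw from $\Lambda_\pm$ is at most $Mz_0\le Ca^2K$. By Markov's inequality, with probability at least $1-Ca^2$ there are at most $K/(k_0+1)$ such intervals, and hence at most $K$ jumps. Since $K=o(M)$ by (18), at least half of the intervals then carry a bump under the second prior. Taking $a$ small completes the proof. □

**Proof of Theorem 3.** *Part 1.* Write $S(\vartheta)=S([0,1),m;\vartheta)$ and $b=(\kappa/4)\sqrt{n/m^3}$. Then $\mu_Q(\vartheta)=b\vartheta$ in every window. On $\mathcal E$, (9) gives

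$$\bar ES(\theta)\le2K+1,\qquad\bar ES(\vartheta)\ge c_1m-K-1\quad\text{whenever }T_mb|\vartheta-\theta|\ge1 .$$

The identity

$$2\sin\{t(Z-x)\}\sin\{t(Z'-x)\}=\cos\{t(Z-Z')\}-\operatorname{Re}\{e^{-2itx}e^{it(Z+Z')}\}$$

shows that $\vartheta$ enters the sum only through a common factor of modulus one. Bounding each of the two centred sums by its standard deviation, we obtain

$$\bar E\sup_\vartheta|S(\vartheta)-\bar ES(\vartheta)|\le e^{T_m^2}\sqrt m=m^{3/5}.$$

Since $m\ge AK\ge A$, Markov's inequality shows that, for large $A$, $|\hat\theta-\theta|<1/(T_mb)$ with probability at least $1-\alpha$. This is the stated rate.

For the lower bound, compare $\theta=0$ with $\theta=aK^{3/2}\{n\log(e+K)\}^{-1/2}$. The latter is at most one for small $a$. If $K$ exceeds a large constant, apply Lemma 4 with $\lfloor K/2\rfloor$ equal intervals. For smaller $K$, take $J=0$; the Kullback–Leibler divergence is then at most $nB^2\theta^2/2\le Ca^2$. In both cases every test has risk at least $1-\alpha$. So every estimator errs by at least $\theta/2$ with probability at least $(1-\alpha)/2$ under some law.

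*Part 2.* By (16), the parts of each $I$ are windows, of length $\ell=r/m$. By (5), with constants independent of $A$,

$$T_m^2n\ell^3r^{2s-2}\asymp A^{-3}.$$

There are at most $n^C$ pairs $(I,P)$. By Hoeffding's inequality, with probability tending to one, every $S(I,m;P)$ is within $m^{3/5}\log n$ of its conditional mean. This is $o(m)$, because $m\ge n^\eta$.

Some member $P_0$ of the net is within $2r^{s-1}$ of $g'$ on $I$. By (8) and (9),

$$\bar ES(I,m;P_0)\le CmA^{-3}+2K+1\le Cm/A .$$

Suppose instead that $\sup_I|P-g'|\ge A^2r^{s-1}$. By (15), at least $cm$ windows have $|P-g'|\ge A^2r^{s-1}/5$ throughout. On these windows $z_Q^2\ge cA\ge1$, so

$$\bar ES(I,m;P)\ge cm-K-1.$$

For large $A$, no such $P$ is a minimizer. The error is therefore at most $A^2r^{s-1}\le Cw^{s-1}$, simultaneously on all $I$.

For the lower bound, the drift (19) has $\|g'\|_\infty\ge cw^{s-1}$. By Lemma 4, every test between this drift and zero drift has risk at least $1-\alpha$. The conclusion follows as in part 1. □
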